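# Fractional posteriors under misspecification: optimal rates from the prior mass of balls, without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction theorem of Bhattacharya, Pati and Yang controls a fractional posterior through the prior mass of a Kullback–Leibler (KL) neighborhood. Under misspecification it has two limitations. The neighborhood can be much thinner than a ball, and in non-convex models the conclusion need not control the risk. We remove both by an explicit enlargement of the prior, which depends neither on the data nor on the sample size, the fractional power or a metric. First, we show that the resulting fractional posterior obeys a stronger bound under a weaker condition, for which the mass that the original prior gives to ordinary balls is enough. Second, for small powers we deduce sharp oracle inequalities that hold with high probability in non-convex models. If balls of radius $u$ have prior mass at least $\exp(-Au^{-\kappa})$, the excess risk improves from $n^{-1/(1+\kappa)}$ to $n^{-2/(2+\kappa)}$, $n^{-1/2}\log n$ or $n^{-1/\kappa}$, according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. We prove that no estimator does better under this assumption.

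## 1 Introduction

A *fractional posterior* combines a prior with a likelihood raised to a power $\alpha\in(0,1)$. Since the work of Walker and Hjort [23] and Zhang [24], its main theoretical attraction has been that it can be analyzed through prior mass alone. Bhattacharya, Pati and Yang [7, Theorem 3.2] proved such a result for misspecified models. If a KL neighborhood of radius $\varepsilon_n$ around the best-fitting parameter $\theta^*$ has prior mass at least $e^{-n\varepsilon_n^2}$, then a Rényi-type divergence from $\theta^*$ is of order $\varepsilon_n^2$ under the fractional posterior. Later work extended this to variational approximations [1], related the divergence to the excess risk for unbounded losses [12], and refined the dependence on $\alpha$ [16].

Two obstacles remain when the model is wrong. The first is the hypothesis. As in the theory of the regular posterior [14], the prior must charge parameters whose excess KL risk is at most $\varepsilon_n^2$. When $\theta^*$ lies on the boundary of the model, this excess can grow linearly with the distance from $\theta^*$. The neighborhood then contains a ball of radius $\varepsilon_n^2$ but none of radius $\varepsilon_n$, which costs a power of $n$ in nonparametric problems.

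The second obstacle is the conclusion. To second order, the divergence of [7] is the excess risk *minus* a multiple of a variance. It therefore controls the risk at a fast rate only under convexity, or under a substitute such as the central condition of [12].

We address both obstacles by replacing a given prior $\Pi$ with a prior $\Pi^\sharp$ on a larger model. A draw from $\Pi^\sharp$ is formed from four independent draws from $\Pi$ on average, by extrapolation and by taking midpoints. The updating rule is the usual one, at a single power $\alpha$.

Our first contribution is a concentration theorem for $\Pi^\sharp$. It holds under the condition of [7], and also under a new condition that involves only the $\Pi$-mass of balls around $\theta^*$. For independent observations it needs no assumption on the entropy, the convexity or the likelihood ratios of the model.

Our second contribution is a PAC-Bayes inequality for arbitrary experiments, in which the variance term has the *favorable* sign when $\alpha$ is small. It yields oracle inequalities with leading constant one for draws from the posterior. A matching lower bound shows that their rates are optimal.

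Section 2 collects preliminaries. The main results are in §3, where we also discuss their limits and their relation to earlier work. Section 4 treats regression and density estimation and states the lower bound. The proofs are in §5.

## 2 Preliminaries

We fix notation and record some properties of the function that measures the gain from averaging two densities.

### 2.1 Notation

We write $D(\cdot,\cdot)$ for the KL divergence and $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. The image of a measure $\rho$ under a map $F$ is $F_\#\rho$. The letter $C$ denotes universal constants, and $[y]=\max\{-1,\min(1,y)\}$. We often use the inequalities

$$|[y]-y|\le y^2/4\quad(y\in\mathbb R),\qquad e^y\le1+y+y^2\quad(|y|\le1).\tag{1}$$

We also use the variational inequality $\log\int e^F d\Lambda\ge\int F\,d\rho-D(\rho,\Lambda)$, valid for probability measures $\rho,\Lambda$ and $F\in L_1(\rho)$.

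### 2.2 The midpoint gain

Let $\chi(x)=\log\cosh(x/2)$.

**(C1)** For $a,b>0$, $\log\frac{a+b}2=\frac12\log a+\frac12\log b+\chi(\log\frac ab)$.

**(C2)** $\chi(x+y)\le2\chi(x)+2\chi(y)$. Indeed, $\chi$ is convex, and $\chi(2x)\le4\chi(x)$ because $\cosh2t=2\cosh^2t-1\le\cosh^4t$.

**(C3)** $x^2/(8+2|x|)\le\chi(x)\le\min(x^2/8,|x|/2)$. This follows by integrating $1-4/(2+t)^2\le\tanh t\le\min(t,1)$ over $0\le t\le|x|/2$. The first of these inequalities is equivalent to $(2+t)^2\le2(e^{2t}+1)$.

## 3 Concentration and oracle inequalities under an enlarged prior

We construct the prior in §3.1, state the concentration theorem in §3.2, and give the PAC-Bayes and oracle inequalities in §3.3.

### 3.1 Background

The data $X^{(n)}$ have law $\mathbb P$, which need not belong to the model. Let $\ell_n(\theta)\in[-\infty,\infty)$ be a jointly measurable log-likelihood. The fractional posterior of a prior $Q$ is

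$$Q_{n,\alpha}(d\theta)\propto e^{\alpha\ell_n(\theta)}Q(d\theta).$$

We assume that the normalizing constant is almost surely finite. This is automatic if the likelihood is bounded, or if $\mathbb P$ has a density for the dominating measure of the model.

Let $\Pi$ be a prior on $\Theta$. Fix any $\theta^*\in\Theta$ with $\ell_n(\theta^*)>-\infty$ almost surely. It may be a KL minimizer, but need not be. Put $r_n(\theta)=\ell_n(\theta^*)-\ell_n(\theta)$.

**The enlarged prior.** We embed $\Theta$ in a model $\bar\Theta$ that carries *extrapolation maps* $e_\lambda:\Theta^3\to\bar\Theta$ for $\lambda\ge1$, and a *midpoint map* $m:\bar\Theta^2\to\bar\Theta$. One should think of $\theta+\lambda(\theta'-\theta'')$ and $(\theta+\eta)/2$. Define

$$\Lambda=\frac12\Pi+\sum_{j\ge1}2^{-j-1}(e_{2^j})_\#\Pi^{\otimes3},\qquad \Pi^\sharp=\sum_{k\ge0}2^{-k-1}\Lambda_k,$$

where $\Lambda_0=\Lambda$ and $\Lambda_{k+1}=m_\#(\Lambda_k\otimes\Lambda)$. Then

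$$\Pi^\sharp=\tfrac12\Lambda+\tfrac12m_\#(\Pi^\sharp\otimes\Lambda).\tag{2}$$

A draw from $\Pi^\sharp$ is described by finitely many integers and points of $\Theta$, so measurability is inherited from the original model.

We require a finite, data-dependent function $s_n\ge0$ such that, whenever $\ell_n(\theta)$ and $\ell_n(\eta)$ are finite,

$$\begin{aligned}\ell_n(m(\theta,\eta))&\ge\tfrac12\ell_n(\theta)+\tfrac12\ell_n(\eta)+s_n(\theta,\eta),\\ s_n(\theta,\theta^*)&\le2s_n(\theta,\eta)+2s_n(\eta,\theta^*).\end{aligned}\tag{3}$$

By (C1) and (C2), averaging joint densities provides such a pair $(m,s_n)$ in every experiment. We abbreviate $s_n(\theta)=s_n(\theta,\theta^*)$.

**The divergences.** With $\beta=3\alpha/2$, let

$$\Delta_\alpha(\theta)=-\frac1{n\alpha}\log\mathbb Ee^{-\alpha r_n(\theta)},\qquad \Delta'_\alpha(\theta)=-\frac1{n\beta}\log\mathbb Ee^{-\beta\{r_n(\theta)+s_n(\theta)/3\}},$$

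and let $\Delta^\sharp_\alpha=\max(\Delta_\alpha,\Delta'_\alpha)$. The exponentials are read as zero when $\ell_n(\theta)=-\infty$.

The divergence of [7] is $D^{(n)}_{\theta_0,\alpha}(\theta,\theta^*)=n\alpha\Delta_\alpha(\theta)/(1-\alpha)$, so a bound on $\Delta^\sharp_\alpha$ implies a bound on it. To see what is gained, consider Gaussian regression with unit variance, fixed design and the linear midpoint. If $K$ is the excess KL risk per observation and $\|\cdot\|$ is the empirical norm, then

$$\Delta_\alpha=K-\frac\alpha2\|\theta-\theta^*\|^2,\qquad \Delta'_\alpha=K+\Big(\frac1{24}-\frac{3\alpha}4\Big)\|\theta-\theta^*\|^2.$$

**Independent and identically distributed observations.** Let $p_\theta$ be the model densities and $p^*=p_{\theta^*}$. Let $E_0$ denote expectation under the true density $p_0$. The midpoint $m(\theta,\eta)$ has density $(p_\theta+p_\eta)/2$, so (3) holds with

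$$s_n(\theta,\eta)=\sum_{i=1}^n\chi\Big(\log\frac{p_\theta}{p_\eta}(X_i)\Big).$$

The extrapolation $e_\lambda(\theta,\theta',\theta'')$ has density

$$\frac{p_\theta e^g}{\int p_\theta e^g},\qquad g=\Big[2\lambda\,\frac{p_{\theta'}-p_{\theta''}}{p_{\theta'}+p_{\theta''}}\Big],\tag{4}$$

with $0/0=0$. Set

$$K(\theta)=E_0\log\frac{p^*}{p_\theta},\qquad V(\theta)=E_0\log^2\frac{p^*}{p_\theta},\qquad d^2(\theta)=V(\theta)+h^2(p_\theta,p^*).$$

Thus $K(\theta)=D(p_0,p_\theta)-D(p_0,p^*)$ whenever the last term is finite, and $d(\theta)$ is a distance from $\theta$ to $\theta^*$. Since $|\sqrt p-\sqrt q|\le\frac12\sqrt{p+q}\,|\log(p/q)|$, we have

$$|K(\theta)|\le d(\theta)\le\tfrac32\|\log(p_\theta/p^*)\|_\infty.\tag{5}$$

Finally, let

$$\phi(u)=-\log\Pi\{\theta\in\Theta:d(\theta)\le u\}.$$

This function refers to the *original* prior.

### 3.2 General concentration bounds

**Theorem 3.1 (Concentration from the prior mass of balls).** *Let the observations be i.i.d. and let $\alpha\in(0,1)$. Suppose that $\varepsilon_n>0$ satisfies at least one of the conditions*

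$$\Pi\{K\le\varepsilon_n^2,\ V\le\varepsilon_n^2\}\ge e^{-n\alpha\varepsilon_n^2},\tag{A}$$

$$\varepsilon_n<1\quad\text{and}\quad\int_0^{\varepsilon_n}\min\Big\{1,\sqrt{\frac{\phi(u)}{n\alpha}}\Big\}\,du\le\varepsilon_n^2.\tag{B}$$

*Then for every $t>0$, with probability at least $1-2/(tn\alpha\varepsilon_n^2)$,*

$$\Pi^\sharp_{n,\alpha}\big\{\Delta^\sharp_\alpha(\theta)\ge(C+4t)\varepsilon_n^2\big\}\le8e^{-tn\alpha\varepsilon_n^2}.$$

The same proof covers independent observations with different laws. One applies the two maps to each coordinate and reads $K$, $V$ and $h^2$ as averages over the coordinates.

**Implications for well-specified models.** The prior mass condition of [7] at radius $\varepsilon$ implies (A) with $\varepsilon_n=\varepsilon/\sqrt\alpha$. Theorem 3.1 then gives $n^{-1}D^{(n)}_{\theta_0,\alpha}\lesssim\varepsilon^2/(1-\alpha)$, which is the rate of [7]. If $p^*=p_0$, this is contraction at the truth in Rényi divergence. The enlargement therefore costs only constants.

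**Implications for misspecified models.** Suppose that

$$\phi(u)\le Au^{-\kappa},\qquad 0<u\le1.\tag{6}$$

By (5), condition (A) holds with $\varepsilon_n^2\asymp n^{-1/(1+\kappa)}$ for fixed $\alpha$. Condition (B) holds for large $n$ with $\varepsilon_n^2\asymp\psi_n(\kappa)$, where

$$\psi_n(\kappa)=\begin{cases}n^{-2/(2+\kappa)},&\kappa<2,\\ n^{-1/2}\log n,&\kappa=2,\\ n^{-1/\kappa},&\kappa>2.\end{cases}$$

This is smaller by a power of $n$ for every $\kappa>0$. For $\kappa<2$ it is the rate of the well-specified problem.

A short example shows that the gain could not have come from a better analysis of a prior on $\Theta$. It is in the spirit of the negative results for exponential weights in [8, 19]. Let $n$ be large, $v=n^{-1/(1+\kappa)}$ and $N=\lceil4e^{4nv}\rceil$. On $\{-1,1\}^N$ with the uniform measure, take the convex model

$$p_\theta(x)=1+v\langle\theta,x\rangle,\qquad \theta_i\ge0,\quad\textstyle\sum_i\theta_i\le1.$$

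If the true density is $1+x_I$, let $\theta^*$ be the $I$th unit vector. Jensen's inequality gives

$$K(\theta)\ge\Delta_\alpha(\theta)\ge\log(1+v)-v\theta_I.$$

The prior with mass $1/2$ at the origin and $1/(2N)$ at each unit vector satisfies (6) for all $I$, with $A$ independent of $n$, by (5) and $nv=v^{-\kappa}$. Now let $Q$ be any prior on $\Theta$, and choose $I$ with $\int\theta_I\,dQ\le1/N$. All likelihood ratios are at most $e^{4nv}$, so $\int\theta_I\,dQ_{n,\alpha}\le1/4$. Hence, for every sample, $\int\Delta_\alpha\,dQ_{n,\alpha}\ge\frac14n^{-1/(1+\kappa)}$.

### 3.3 PAC-Bayes bounds and sharp oracle inequalities

Theorem 3.1 rests on the following inequality. It uses only (2) and (3), and allows arbitrary dependence in the data.

**Theorem 3.2 (PAC-Bayes inequality).** *Let $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\frac2{n\alpha}\log\int e^{n\alpha\Delta^\sharp_\alpha/2}\,d\Pi^\sharp_{n,\alpha}\le\frac1n\int(r_n+2s_n)\,d\rho+\frac{2D(\rho,\Lambda)+\log(16/\delta)}{n\alpha}$$

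*for all probability measures $\rho$ under which $r_n+2s_n$ is integrable.*

By Jensen's inequality, the right side also bounds the posterior mean of any integrable function below $\Delta^\sharp_\alpha$. For small $\alpha$, this leads to bounds on the excess risk itself.

**Corollary 3.3 (Sharp oracle inequalities).** *Let the observations be i.i.d., let (A) or (B) hold, and let $\delta\in(0,1)$.*

*(i) Suppose that $|\log(p_\theta/p^*)|\le L$ for all $\theta\in\Theta$. Put $T=L+2$ and let $\alpha\le1/(75T)$. With probability at least $1-\delta$,*

$$\int\Big\{K(\theta)+\frac{V(\theta)}{36T}\Big\}\,\Pi^\sharp_{n,\alpha}(d\theta)\le C\Big\{\varepsilon_n^2+\frac{\log(2/\delta)}{n\alpha}\Big\}.$$

*(ii) Suppose instead that $E_0(p_0/p^*)\le B$, and that $E_0(p_0/q)\le B$ for a given density $q$. Let $n\ge2$, $T=4\log(nB)$ and $\alpha=1/(75T)$. Put $\tilde p_\theta=(1-1/n)p_\theta+q/n$. With probability at least $1-\delta$,*

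$$\int D(p_0,\tilde p_\theta)\,\Pi^\sharp_{n,\alpha}(d\theta)\le D(p_0,p^*)+C\Big\{\varepsilon_n^2+\frac1{n\alpha\delta}\Big\}.$$

Neither part assumes convexity, and part (ii) places no restriction on the densities of the model other than $p^*$. The bounds on the KL risk pass to the posterior mean density by convexity of the KL divergence.

These results have three limits. The prior has been changed, as the example in §3.2 shows it must be. The oracle inequalities need $\alpha$ below a threshold, which we have not optimized. Finally, under misspecification $\Delta^\sharp_\alpha$ can be negative, and we do not claim that the posterior approaches $\theta^*$, even for convex $\Theta$. Part (i) says that the posterior can move away from $\theta^*$ only by fitting the truth strictly better than $\theta^*$ does.

**Comparisons with previous work.** The rates in [1, 7, 12, 16, 24] are governed by the prior mass of sets of small excess risk, or by its variational form $\inf_\rho\{\int K\,d\rho+D(\rho,\Pi)/(n\alpha)\}$. Under (6), this guarantees only $n^{-1/(1+\kappa)}$.

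Sharp oracle inequalities without convexity are known *in expectation* for the posterior *mean*. See [9, 15] for fixed design regression, where the complexity term is again the variational one, and [13] for finite dictionaries with random design. They fail in deviation for priors on the original dictionary [10].

The closest frequentist result is due to Rakhlin, Sridharan and Tsybakov [19]. They obtained the rates $\psi_n(\kappa)$ for squared loss with a three-stage estimator, under a uniform bound on the empirical entropy of the whole class. Bartl and Mendelson [5] need only the $L_2$ structure of the class and allow heavy tails, but assume convexity and access to approximate distances. Our condition concerns only the population distance to one comparator, and the procedure does not use that distance. It does require a suitable prior, so it does not contain these results.

Several ingredients have earlier sources.

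- Condition (B) has the form of the entropy integral condition of [6], with a majorizing measure in place of covering numbers. Chaining was combined with priors in [4] and with exponential weights in [2, 11]. The latter methods use a different learning rate at each scale.
- Using midpoints or segments to overcome non-convexity goes back to [3, 18]. Equation (2) resembles the stick-breaking identity of [21].
- Choosing one term of a telescoping sum at random and rescaling it is the debiasing device of [17, 20].
- Takeuchi and Barron [22] enlarge parametric models by exponential tilts to make Bayes mixtures minimax.

## 4 Examples

### 4.1 Nonparametric regression

Let $(Z_i,Y_i)$ be independent, with

$$Y_i=f_0(Z_i)+\xi_i,\qquad \mathbb E(e^{t\xi_i}\mid Z_i)\le e^{t^2/2}\quad\text{for all }t.$$

The laws of the $Z_i$ are arbitrary, so the design may be fixed or random. Put $\|f\|^2=n^{-1}\sum_i\mathbb Ef(Z_i)^2$. Assume that $f_0$ and all members of $\Theta$ are bounded by one in absolute value. We use the Gaussian working likelihood $\ell_n(f)=-\frac12\sum_i\{Y_i-f(Z_i)\}^2$ and the maps

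$$m(f,f')=\frac{f+f'}2,\qquad e_\lambda(f,f',f'')=f+[\lambda(f'-f'')].$$

For $f^*\in\Theta$, define $\phi$ using $d(f)=\|f-f^*\|$.

**Theorem 4.1 (Sharp oracle inequality for regression).** *Let $\alpha\le1/1440$ and suppose that (B) holds. With probability at least $1-\delta$,*

$$\int\Big\{\|f-f_0\|^2+\frac{\|f-f^*\|^2}{24}\Big\}\,\Pi^\sharp_{n,\alpha}(df)\le\|f^*-f_0\|^2+C\Big\{\varepsilon_n^2+\frac{\log(2/\delta)}{n\alpha}\Big\}.$$

**Shape-constrained estimation.** Let $f^*$ be convex, Lipschitz and bounded by one on $[0,1]^k$. Take the prior on maxima of affine functions from [7], and truncate its draws to $[-1,1]$. The supremum norm estimate in the proof of [7, Theorem 4.1] gives $\phi(u)\lesssim u^{-k/2}\log(e/u)$. Up to logarithms, the remainder in Theorem 4.1 is then $n^{-4/(4+k)}$ for $k\le4$ and $n^{-2/k}$ for $k>4$. This holds for every design and every $f_0$ bounded by one.

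Theorem 4.2 in the 2016 preprint of [7] states the remainder $n^{-4/(4+k)}$ in all dimensions. However, its proof bounds the KL neighborhood from inside by a ball of radius of order $\varepsilon^2$. The mass of that ball yields only $n^{-2/(2+k)}$, up to logarithms. The rates above improve on this for every $k$.

### 4.2 Nonparametric density estimation

Let $\Theta$ be any set of densities on $[0,1]^k$ whose logarithms lie in a Hölder ball of smoothness $s$. The logarithms have supremum norm entropy of order at most $u^{-k/s}$. Let $\Pi$ give weight $2^{-j}$ to the uniform distribution on a minimal $2^{-j}$-net, for $j\ge1$. By (5), condition (6) holds with $\kappa=k/s$ for every truth and every $\theta^*$.

For $s>k/2$, Corollary 3.3(i) gives the excess KL risk $n^{-2s/(2s+k)}$, uniformly over all true densities. The rate obtained from (A) and (6) is $n^{-s/(s+k)}$.

The next theorem shows that $\psi_n(\kappa)$ is optimal under (6), including the logarithm at $\kappa=2$.

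**Theorem 4.2 (Optimality).** *For each $\kappa>0$ there are $A,c>0$ with the following property. For all large $n$ there exist a finite model with log-density ratios bounded by one, a prior $\Pi$, and a finite family of pairs $(p_0,\theta^*)$ satisfying (6), such that every density estimator $\hat p$, with values in the model or not, has*

$$\max_{(p_0,\theta^*)}\big\{\mathbb ED(p_0,\hat p)-D(p_0,p^*)\big\}\ge c\,\psi_n(\kappa).$$

Integrating the tail bound of Corollary 3.3(i) shows that the mean of $\Pi^\sharp_{n,\alpha}$ attains this order for a fixed small $\alpha$, without knowledge of $A$ or $\kappa$.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

We apply Theorem 3.2, whose proof in §5.2 is independent of this subsection. Put $N=n\alpha$ and $\mathcal C=K+2V$. The main step is to find a non-random probability measure $\rho$ with $\int V\,d\rho<\infty$ and

$$\int\mathcal C\,d\rho+\frac{2D(\rho,\Lambda)}N\le C\varepsilon_n^2+\frac{2\log2}N.\tag{7}$$

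Under (A), the normalized restriction of $\Pi$ to the set in (A) has this property, because $\Lambda\ge\Pi/2$. Under (B) we use two lemmas. The first says that extrapolation acts linearly on the risk, up to a quadratic error.

**Lemma 5.1.** *There is a universal $M\ge2$ such that, for $\lambda\ge1$ and $\theta,\theta',\theta''\in\Theta$ with finite $d$,*

$$\mathcal C(e_\lambda(\theta,\theta',\theta''))\le K(\theta)+\lambda\{K(\theta')-K(\theta'')\}+MR,\tag{8}$$

*where $R=d^2(\theta)+\lambda^2d^2(\theta')+\lambda^2d^2(\theta'')$. Moreover, $V(e_\lambda(\theta,\theta',\theta''))\le MR$.*

*Proof.* Write $p,p',p''$ for the three densities and $\eta=e_\lambda(\theta,\theta',\theta'')$. Put

$$w=\frac{p'-p''}{p'+p''},\qquad g=[2\lambda w],\qquad a=\log\int pe^g\in[-1,1].$$

By (1),

$$|g|\le2\lambda|w|,\qquad|g-2\lambda w|\le\lambda^2w^2.\tag{9}$$

Under $p_0$, the variable $z=\log(p'/p'')$ is finite, with $E_0z=K(\theta'')-K(\theta')$ and $\lambda^2E_0z^2\le2R$. Since $w=\tanh(z/2)$, we have $|2w|\le|z|$ and $|2w-z|\le z^2/4$. Hence $|g|\le\lambda|z|$ and $|g-\lambda z|\le\lambda^2z^2/2$. From $\log(p^*/p_\eta)=\log(p^*/p)-g+a$ and $a^2\le|a|$ we obtain

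$$K(\eta)\le K(\theta)+\lambda\{K(\theta')-K(\theta'')\}+R+|a|,\qquad V(\eta)\le6R+3|a|.$$

It remains to show that $|a|\le CR$. Let $\bar p=(p'+p'')/2$. Then $\int\bar pw=0$, and

$$\lambda^2\int\bar pw^2\le2\lambda^2h^2(p',p'')\le4R.$$

By (9), $|\int\bar pg|\le4R$ and $\int\bar pg^2\le16R$.

Next put $b=\sqrt p-\sqrt{\bar p}$. Convexity of $h^2$ gives $\int b^2\le h^2(p,p')+h^2(p,p'')\le4R$. Since $p-\bar p=b^2+2b\sqrt{\bar p}$ and $|g|\le1$,

$$\int|p-\bar p|\,g^2\le\int|p-\bar p|\,|g|\le2\int b^2+\int\bar pg^2\le24R.$$

Finally, $|\log y|\le e|y-1|$ for $y\ge1/e$, and $|e^g-1-g|\le g^2$. Therefore

$$|a|\le e\Big\{\Big|\int pg\Big|+\int pg^2\Big\}\le68eR.\qquad\square$$

The second lemma is stated so that it also applies to regression.

**Lemma 5.2.** *Suppose that for some $M\ge1$, the inequalities $|K|\le Md$, $\mathcal C\le K+Md^2$ and (8) hold for all points of $\Theta$ with $d\le1$. If (B) holds, there is a non-random $\rho$ satisfying (7) with $49M$ in place of $C$.*

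*Proof.* Write $\varepsilon=\varepsilon_n$ and $H(u)=\min\{1,\sqrt{\phi(u)/N}\}$.

*Step 1: choice of radii.* As $H$ is nonincreasing, (B) gives $H(\varepsilon)\le\varepsilon<1$, and so $\phi(\varepsilon)\le N\varepsilon^2$. Define

$$u_j=\inf\{u>0:\phi(u)\le4^jNu^2\},\qquad j\ge0.$$

Then $\varepsilon\ge u_0\ge u_1\ge\cdots$. Since $\phi$ is right-continuous and nonincreasing,

$$\phi(u_j)\le4^jNu_j^2,\qquad H(u)\ge\min(1,2^ju_j)\quad\text{for }0<u<u_j.\tag{10}$$

If $2^ju_j\ge1$, then (10) and (B) give $u_j\le\varepsilon^2$. Consequently there is a smallest $J\ge1$ with $u_J\le\varepsilon^2$, and $2^ju_j<1$ for all $0\le j<J$. In particular,

$$2^Ju_J^2\le2(2^{J-1}u_{J-1})u_J\le2\varepsilon^2.$$

Let $\Sigma=\sum_{j=0}^J2^ju_j^2$. By (B) and (10),

$$\varepsilon^2\ge\sum_{j<J}2^ju_j(u_j-u_{j+1})\ge\frac12\sum_{j<J}2^j(u_j^2-u_{j+1}^2)\ge\frac{\Sigma-2\varepsilon^2}2-\frac\Sigma4.$$

Thus $\Sigma\le8\varepsilon^2$.

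*Step 2: the measure and its risk.* Let $\rho_j$ be the normalized restriction of $\Pi$ to $\{d\le u_j\}$, and let $k_j=\int K\,d\rho_j$. Define the probability measure

$$\rho=2^{-J}\rho_0+\sum_{j=1}^J2^{-j}\,(e_{2^j})_\#(\rho_0\otimes\rho_j\otimes\rho_{j-1}).$$

The weight $2^{-j}$ cancels the factor $\lambda=2^j$ in (8), so the linear terms telescope:

$$\begin{aligned}\int\mathcal C\,d\rho&\le k_0+Mu_0^2+\sum_{j=1}^J\big\{k_j-k_{j-1}+M2^j(u_j^2+u_{j-1}^2)\big\}\\&\le k_J+3M\Sigma\le Mu_J+3M\Sigma\le25M\varepsilon^2.\end{aligned}$$

*Step 3: its divergence from $\Lambda$.* Each mixture weight of $\rho$ is at most twice the corresponding weight of $\Lambda$, and $D(\rho_j,\Pi)=\phi(u_j)$. The data processing inequality, the chain rule and (10) give

$$D(\rho,\Lambda)\le\log2+\phi(u_0)+\sum_{j=1}^J2^{-j}\{\phi(u_j)+\phi(u_{j-1})\}\le\log2+\tfrac32N\Sigma.$$

Hence $2D(\rho,\Lambda)/N\le24\varepsilon^2+(2\log2)/N$. Adding the bound of Step 2 completes the proof. $\square$

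We return to the theorem. By (5) and the two lemmas, (7) holds under (B) as well. The last assertion of Lemma 5.1 shows that $\bar V=\int V\,d\rho$ is finite.

Put $x_\theta=\log(p^*/p_\theta)$ and $W_\theta=x_\theta+2\chi(x_\theta)$. Then

$$S:=\int(r_n+2s_n)\,d\rho=\sum_{i=1}^n\int W_\theta(X_i)\,\rho(d\theta).$$

By (C3), $E_0W_\theta\le K(\theta)+V(\theta)/4$ and $|W_\theta|\le2|x_\theta|$. Hence $\operatorname{Var}S\le4n\bar V$. By Chebyshev's inequality, with probability at least $1-\delta'$,

$$S\le\mathbb ES+2\sqrt{n\bar V/\delta'}\le\mathbb ES+n\bar V+\frac1{\delta'}\le n\int\mathcal C\,d\rho+\frac1{\delta'}.$$

Combine this with (7) and Theorem 3.2. With probability at least $1-\delta-\delta'$,

$$\frac2N\log\int e^{N\Delta^\sharp_\alpha/2}\,d\Pi^\sharp_{n,\alpha}\le C\varepsilon_n^2+\frac1{n\delta'}+\frac{\log(64/\delta)}N.\tag{11}$$

Take $\delta=e^{-tN\varepsilon_n^2}$ and $\delta'=1/(tn\varepsilon_n^2)$, whose sum is at most $2/(tN\varepsilon_n^2)$. The integral in (11) is then at most $8e^{N(C+2t)\varepsilon_n^2/2}$. Markov's inequality under the posterior proves the theorem. $\square$

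### 5.2 Proof of Theorem 3.2

Write $\hat\Pi=\Pi^\sharp_{n,\alpha}$ and drop the subscripts of $r_n$, $s_n$, $\Delta_\alpha$ and $\Delta'_\alpha$. All parameter integrals are over the random set $\{\ell_n>-\infty\}$, which carries $\hat\Pi$. Let

$$Z=\int e^{-\alpha r}\,d\Pi^\sharp,\qquad Z_1=\int e^{-\alpha(r+2s)/2}\,d\Lambda.$$

The variational inequality gives

$$-2\log Z_1\le\alpha\int(r+2s)\,d\rho+2D(\rho,\Lambda).\tag{12}$$

If $Z_1=0$, no $\rho$ makes the right side finite and there is nothing to prove. Otherwise (2), $s\ge0$ and Jensen's inequality give

$$Z\ge Z_1^2/2>0.\tag{13}$$

We next compare each parameter with its own midpoints. By (3),

$$-r(m(\theta,\eta))\ge-r(\theta)+\tfrac12\{r(\theta)+s(\theta)\}-\tfrac12\{r(\eta)+2s(\eta)\}.$$

By (2), $Z\ge\frac12\iint e^{-\alpha r(m(\theta,\eta))}\,\Pi^\sharp(d\theta)\Lambda(d\eta)$. Inserting the previous inequality and dividing by $Z$, we get

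$$\int e^{\alpha(r+s)/2}\,d\hat\Pi\le2/Z_1.\tag{14}$$

Now define

$$F=\int e^{n\alpha\Delta-\alpha r}\,d\Pi^\sharp,\qquad F'=\int e^{n\beta\Delta'-\beta(r+s/3)}\,d\Pi^\sharp,$$

each integral being restricted to the parameters at which the divergence in it is finite. This restriction loses nothing below. The value $-\infty$ contributes zero to the exponential moments. The value $+\infty$ forces $\ell_n(\theta)=-\infty$ almost surely, and by Fubini's theorem such parameters almost surely have no posterior mass.

Fubini's theorem also gives $\mathbb EF\le1$ and $\mathbb EF'\le1$. By Jensen's inequality and (13),

$$\int e^{n\alpha\Delta/2}\,d\hat\Pi\le(F/Z)^{1/2}\le(2F)^{1/2}/Z_1.$$

Since $\beta(r+s/3)=\alpha r+\alpha(r+s)/2$, the Cauchy–Schwarz inequality, (13) and (14) give

$$\Big(\int e^{n\beta\Delta'/2}\,d\hat\Pi\Big)^2\le\frac{F'}Z\int e^{\alpha(r+s)/2}\,d\hat\Pi\le\frac{4F'}{Z_1^3}.$$

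As $\alpha/\beta=2/3$, Jensen's inequality yields $\int e^{n\alpha\Delta'/2}\,d\hat\Pi\le(4F')^{1/3}/Z_1$.

With probability at least $1-\delta$ we have $F+F'\le2/\delta$. On this event, which does not depend on $\rho$,

$$\int e^{n\alpha\Delta^\sharp_\alpha/2}\,d\hat\Pi\le\frac{(4/\delta)^{1/2}+(8/\delta)^{1/3}}{Z_1}\le\frac4{\sqrt\delta\,Z_1}.$$

Taking logarithms and using (12) finishes the proof. $\square$

### 5.3 Proof of Corollary 3.3

In both parts, $T\ge2$ and $\beta T\le1/50$. Let $y(x)=\beta\{x+\chi(x)/3\}$, which is increasing in $x$. By independence,

$$\Delta'_\alpha(\theta)=-\beta^{-1}\log E_0e^{-y(x_\theta)}\ge\beta^{-1}E_0\{1-e^{-y(x_\theta)}\}.\tag{15}$$

For $|x|\le T$, (C3) gives $x^2\le6T\chi(x)$ and $|y(x)|\le7\beta|x|/6\le1$. It follows that $y(x)^2\le\frac{49}6\beta^2T\chi(x)\le\beta\chi(x)/6$. By (1),

$$e^{-y(x)}\le1-\beta\Big\{x+\frac{x^2}{36T}\Big\},\qquad|x|\le T.\tag{16}$$

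*Part (i).* The tilt (4) changes a log-density by at most 2, and averaging preserves bounds on $p_\theta/p^*$. Thus $|x_\theta|\le T$ for $\Pi^\sharp$-almost all $\theta$. By (15) and (16), $\Delta'_\alpha\ge K+V/(36T)$.

Moreover $\alpha|W_\theta|\le1$, so (1) gives

$$\log E_0e^{\alpha W_\theta}\le\alpha\{K(\theta)+V(\theta)/4+4\alpha V(\theta)\}\le\alpha\,\mathcal C(\theta).$$

Therefore

$$\mathbb E\exp\big(\alpha\{r_n(\theta)+2s_n(\theta)-n\mathcal C(\theta)\}\big)\le1.\tag{17}$$

Integrate (17) against the measure $\rho$ in (7), and apply the inequalities of Jensen and Markov. With probability at least $1-\delta/2$,

$$S\le n\int\mathcal C\,d\rho+\alpha^{-1}\log(2/\delta).$$

Theorem 3.2 at level $\delta/2$ and (7) now give the claim.

*Part (ii).* For $x>T$, monotonicity and (16) give $e^{-y(x)}\le1-\beta T$. For $x<-T$, we have $e^{-y(x)}\le e^{-\beta x}\le2e^{-T/2}e^{-x/2}$. Hence, for all $x\in(-\infty,\infty]$,

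$$e^{-y(x)}\le1-\beta\min(x,T)+2e^{-T/2}e^{-x/2}.$$

By the Cauchy–Schwarz inequality, $E_0e^{-x_\theta/2}\le\{E_0(p_\theta/p_0)\,E_0(p_0/p^*)\}^{1/2}\le\sqrt B$. Since $e^{-T/2}=(nB)^{-2}$ and $\beta=1/(50T)$, (15) yields

$$E_0\min(x_\theta,T)\le\Delta'_\alpha(\theta)+100T/n^2.$$

Put $\zeta=\log(np^*/q)$. Then

$$\log(p^*/\tilde p_\theta)\le\min(x_\theta+2/n,\ \zeta)\le\min(x_\theta,T)+2/n+(\zeta-T)_+.$$

The Cauchy–Schwarz inequality again gives

$$E_0(\zeta-T)_+\le2e^{-T/2}E_0e^{\zeta/2}\le2(nB)^{-2}\sqrt{nB}\le2/n.$$

Also $D(p_0,p^*)\le\log B<\infty$. We conclude that

$$D(p_0,\tilde p_\theta)-D(p_0,p^*)\le\Delta'_\alpha(\theta)+C/(n\alpha).$$

Apply (11), with both error probabilities equal to $\delta/2$, and Jensen's inequality. $\square$

### 5.4 Proof of Theorem 4.1

Draws from $\Pi^\sharp$ are bounded by 2, and (3) holds with $s_n(f,f')=\frac18\sum_i(f-f')^2(Z_i)$. Let $G(v)=\langle v,f^*-f_0\rangle$, where the inner product is that of $\|\cdot\|$. Put $V=d^2$, $\mathcal C=K+2V$ and

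$$K(f)=\tfrac12\big\{\|f-f_0\|^2-\|f^*-f_0\|^2\big\}=G(f-f^*)+\tfrac12d^2(f).$$

We first check the hypotheses of Lemma 5.2. Since $|f^*-f_0|\le2$, we have $|K|\le3d$ when $d\le1$. Let $\eta=e_\lambda(f,f',f'')$ and let $R$ be as in Lemma 5.1. By (1),

$$\begin{aligned}G(\eta-f^*)&\le G(f-f^*)+\lambda G(f'-f'')+\tfrac12\lambda^2\|f'-f''\|^2\\&\le K(f)+\lambda\{K(f')-K(f'')\}+\tfrac32R.\end{aligned}$$

Moreover $d^2(\eta)\le4R$. Hence (8) holds with $M=12$, and Lemma 5.2 provides a measure $\rho$ satisfying (7).

Next fix $f$ bounded by 2, and put $v_i=(f-f^*)(Z_i)$, so that $|v_i|\le3$. We have

$$r_n(f)=\sum_i\big\{v_i(f^*-f_0)(Z_i)+v_i^2/2-\xi_iv_i\big\}.$$

For $0\le a\le2$ and $|t|\le1/20$, conditioning on the design gives

$$\mathbb Ee^{t(r_n+as_n)}\le\prod_i\mathbb Ee^{tU_i},\qquad U_i=v_i(f^*-f_0)(Z_i)+\Big(\frac12+\frac a8+\frac t2\Big)v_i^2.$$

Here $|U_i|\le4.4|v_i|$ and $|tU_i|\le1$. By (1),

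$$\log\mathbb Ee^{t(r_n+as_n)}\le n\big\{t(K+ad^2/8)+20t^2d^2\big\}.$$

Taking $t=-\beta$ and $a=1/3$ gives $\Delta'_\alpha\ge K+d^2/48$, because $\beta\le1/960$. Taking $t=\alpha$ and $a=2$ gives (17). The argument following (17) now bounds the posterior mean of $K+d^2/48$. Multiplying by two gives the theorem. $\square$

### 5.5 Proof of Theorem 4.2

*Construction.* Put $v_l=2^{-l}$, and let $\{l_0,\dots,l_1\}$ be the set of integers $l$ with

$$n^{-1/\kappa}\le v_l\le(4n)^{-1/(2+\kappa)}.$$

This set is nonempty for large $n$. For its members, let

$$b_l=(v_l^{-\kappa}/n)^{1/2}\in[2v_l,1],\qquad N_l=\big\lceil16v_l^{-2}e^{nb_l^2}\big\rceil.$$

The sample space is $\prod_l\{-1,1\}^{N_l}$, with uniform dominating measure $\nu$. For $l_0-1\le k\le l_1$ and $\mathbf i\in\prod_l\{1,\dots,N_l\}$, the model contains the density

$$p_{k,\mathbf i}(x)=\prod_{l_0\le l\le k}(1+v_lx_{l,i_l}).$$

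We have $|\log p_{k,\mathbf i}|\le4v_{l_0}\le1/2$ for large $n$. Under $\Pi$, the vector $\mathbf i$ is uniform, and $k$ is independent of it with probabilities proportional to $2^{-k}$. The pairs $(p_0,\theta^*)$ are indexed by vectors $\mathbf I$:

$$p_0(x)=\prod_l(1+b_lx_{l,I_l}),\qquad\theta^*=(l_1,\mathbf I).$$

*Prior mass.* If $i_l=I_l$ for all $l\le k$, then (5) gives $d(k,\mathbf i)\le3v_k$, and the distance is zero when $k=l_1$. For each $k$, these parameters have prior mass at least $2^{-(k-l_0+2)}\prod_{l\le k}N_l^{-1}$. Since $\log N_l\lesssim v_l^{-\kappa}$, with constants depending only on $\kappa$,

$$\phi(3v_{l_0-1})\le\log2,\qquad\phi(3v_k)\lesssim v_k^{-\kappa}\quad(l_0\le k\le l_1),\qquad\phi(0)\lesssim v_{l_1}^{-\kappa}.$$

By monotonicity of $\phi$, (6) holds with $A$ depending only on $\kappa$.

*Risk.* From $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get

$$E_0\log p^*\ge\sum_l(b_lv_l-v_l^2)\ge\tfrac12\sum_lb_lv_l.\tag{18}$$

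Draw $\mathbf I$ uniformly, and let $\mathbf E$ denote expectation over both $\mathbf I$ and the data. Given the data, the $I_l$ are independent, with probabilities

$$\pi_{l,i}\propto L_{l,i}=\prod_{j=1}^n\{1+b_l(X_j)_{l,i}\}.$$

We take these probabilities to be uniform if all the $L_{l,i}$ vanish. The conditional mean of $p_0$ is $\bar p=\prod_l(1+b_l\sum_i\pi_{l,i}x_{l,i})$. Nonnegativity of the KL divergence, followed by $\log y\le y-1$ in each factor, gives

$$\mathbf E\int p_0\log\hat p\,d\nu\le\mathbf E\int\bar p\log\bar p\,d\nu\le\sum_lb_l^2\,\mathbf E\sum_i\pi_{l,i}^2.$$

Under $\nu^n$, the mean of $L_{l,1}^2$ is $(1+b_l^2)^n$. The mean of $\pi_{l,1}^2$ is at most that of $\pi_{l,1}$, which is $1/N_l$. By symmetry and the Cauchy–Schwarz inequality,

$$\mathbf E\sum_i\pi_{l,i}^2=\mathbf E\,\pi_{l,I_l}=\int L_{l,1}\pi_{l,1}\,d\nu^n\le\Big\{\frac{(1+b_l^2)^n}{N_l}\Big\}^{1/2}\le\frac{v_l}4.$$

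Combining this with (18) and $b_l\le1$, the average excess risk is at least

$$\frac14\sum_lb_lv_l=\frac1{4\sqrt n}\sum_{l=l_0}^{l_1}v_l^{1-\kappa/2}.$$

For $\kappa<2$, the term $l=l_0$ contributes order $n^{-2/(2+\kappa)}$. For $\kappa>2$, the term $l=l_1$ contributes order $n^{-1/\kappa}$. For $\kappa=2$, all terms are equal and their number is of order $\log n$. $\square$
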